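\documentclass[11pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bA}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[The Akhiezer iteration on two sectors]{The Akhiezer iteration on two sectors:\\ an angle threshold and the number of bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Akhiezer iteration solves indefinite linear systems with polynomials that are orthogonal on a union of real intervals, called bands. We determine how far its asymptotic convergence rate can be improved by the choice of bands when the eigenvalues range over two opposite sectors about the real axis. The sectors have fixed half-angles $0<\beta\le\alpha<\pi/2$ and are truncated to $1\le|z|\le\kappa$, with $\kappa$ large. If $3\alpha+\beta>\pi$, there is a real normal matrix for which every choice of bands and weight diverges. If $\alpha>\pi/4$, the number of bands needed for convergence is of order $\log\kappa$ below this threshold and of order $\log^2\kappa$ on it. Whenever $3\alpha+\beta<\pi$, the decay exponent of the best polynomial iteration can be attained up to a constant factor, and the number of bands that this takes is asymptotic to $\frac{\alpha+\beta}{2\pi\alpha\beta}\log\kappa\,\log\log\kappa$.
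\end{abstract}

\maketitle

\section{Introduction}

The Chebyshev iteration for $\bA\bx=\bb$ avoids inner products by fixing its residual polynomials in advance, and its only design parameter is an interval. Manteuffel \cite{M77,M78} showed how to choose this interval when the eigenvalues of $\bA$ are complex and can be separated from the origin by an ellipse. Indefinite problems admit no such ellipse. For symmetric indefinite matrices, de Boor and Rice \cite{dBR} and Saad \cite{Saad} used two intervals instead. The Akhiezer iteration of Ballew and Trogdon \cite{BT} allows any number of them, and it has since been applied to Sylvester equations \cite{BTW}.

To describe it, call $\Sigma\subset\R\setminus\{0\}$ a \emph{band set} if it is a finite union of disjoint, nondegenerate, compact intervals, its \emph{bands}. Let $w$ be a probability density on $\Sigma$ that is positive almost everywhere, with orthonormal polynomials $p_0,p_1,\ldots$. With zero initial guess, the iterates are
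\begin{equation}\label{eq:iter}
\bx_k=\sum_{j=0}^{k-1}S_jp_j(\bA)\bb,\qquad S_j=\int_\Sigma\frac{p_j(t)}{t}w(t)\df t .
\end{equation}
Write $G_\Sigma$ for the Green's function of $\C\setminus\Sigma$ with pole at infinity, extended by zero to $\Sigma$. Suppose that $\bA$ is diagonalizable, with spectrum in a compact set $K$ and no eigenvalue at an endpoint of a band. Then the error is at most a constant times $e^{-k\Gamma(\Sigma)}$ \cite[Section 4.1.1]{BT}, provided that the \emph{decay exponent}
\[
\Gamma(\Sigma)=G_\Sigma(0)-\max_{z\in K}G_\Sigma(z)
\]
is positive. If $K$ is itself a band set, one takes $\Sigma=K$. For eigenvalues off the real axis, Ballew and Trogdon ask how the bands should be chosen, that is, for a higher genus version of Manteuffel's theory \cite[Section 7]{BT}. The quantities at issue are
\[
\Gamma_m=\sup\{\Gamma(\Sigma):\Sigma\text{ has at most }m\text{ bands}\},\qquad m_0=\inf\{m:\Gamma_m>0\}.
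\]
The benchmark is $G_K(0)$, the best decay exponent of any polynomial iteration \cite{DTT,ENV}.

The question in \cite{BT} is phrased for spectra enclosed in ellipses. We study it for spectra described by a condition number and two angles:
\begin{equation}\label{eq:K}
K=K(\alpha,\beta,\kappa)=\{z:1\le|z|\le\kappa,\ \ |\arg z|\le\alpha\ \text{ or }\ |\arg(-z)|\le\beta\}.
\end{equation}
Here $0<\beta\le\alpha<\pi/2$ are fixed and $\kappa$ is large. Set
\[
L=\log\kappa,\qquad \gamma=\pi-\alpha-\beta,\qquad \rho=\frac{\pi}{\gamma}>1,\qquad \tau=\frac{2\pi\alpha\beta}{\alpha+\beta}.
\]
For all such angles $G_K(0)\asymp\kappa^{-\rho}$, so some polynomial iteration always converges. The Akhiezer iteration, in contrast, has four regimes. We prove in Theorem~\ref{thm:phase} that
\[
m_0\ \begin{cases}
=2,&\alpha\le\pi/4\text{ and }\beta<\pi/4,\\
\asymp\log\kappa,&\alpha>\pi/4\text{ and }3\alpha+\beta<\pi,\\
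\asymp\log^2\kappa,&\alpha>\pi/4\text{ and }3\alpha+\beta=\pi,\\
=\infty,&3\alpha+\beta>\pi\text{ or }\alpha=\beta=\pi/4.
\end{cases}
\]
The threshold $3\alpha+\beta=\pi$ is reached when the opening $2\alpha$ of the wider sector equals the angle $\gamma$ between the sectors. In the last regime, a single real normal matrix defeats all band sets and weights.

For $3\alpha+\beta<\pi$, Theorem~\ref{thm:rate} gives the trade-off between bands and speed. First, $\Gamma_m\le C^m\kappa^{-2}$, so a fixed genus never reaches the optimal order $\kappa^{-\rho}$. Second, once $m$ exceeds a constant multiple of $L$,
\[
c\,\kappa^{-\rho}e^{-C\Delta}\le\Gamma_m\le C\kappa^{-\rho}e^{-c\Delta},\qquad\text{where}\quad\Delta=\frac{L^2}{m}e^{-\tau m/L}.
\]
Consequently, a sufficiently small fixed fraction of $G_K(0)$ is first attained with $\tau^{-1}L(\log L-\log\log L+O(1))$ bands. All of these results concern rates as $k\to\infty$ in exact arithmetic.

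Richardson iteration for complex spectra was studied by Opfer and Schober \cite{OS}. Recently, Chen, Epperly, Mahoney, Meyer and Urschel \cite{CEMMU} found the optimal polynomial rate, and the matrix-vector complexity, for one annular sector with a given angular gap. The estimate $G_K(0)\asymp\kappa^{-\rho}$ is a routine two-sector analogue of their Green's function bound, and it serves here only as the benchmark. Their polynomials may have zeros anywhere. We know of no earlier result on the threshold above, or on the number of real bands that a complex spectrum requires.

Our tools have classical sources. Power-law zero distributions and Phragm\'en--Lindel\"of comparisons come from the theory of entire functions \cite{Levin}. The main construction uses the exponential convergence of the trapezoid rule \cite{TW}. The matching obstruction adapts the use of squared Blaschke products in lower bounds for quadrature \cite{And,Sug}.

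Section~\ref{sec:prelim} reduces the problem to one about logarithmic potentials. Section~\ref{sec:constr} constructs good band sets, and Section~\ref{sec:obstr} proves the obstructions. The two are combined in Section~\ref{sec:main}, and Section~\ref{sec:disc} lists what remains open. The benchmark is estimated in Appendix~\ref{ap:green}.

\section{Residual polynomials and real potentials}\label{sec:prelim}

\subsection{Notation}
The letters $c$ and $C$ denote positive constants that may change from line to line. Except in the two proofs of this section, or where stated, these constants and those implied by $O$ and $\asymp$ depend only on $\alpha$ and $\beta$. We always assume that $\kappa$ exceeds a constant of this kind. \emph{The rays} are the half-lines $\arg z=\alpha$ and $\arg z=\pi-\beta$, and \emph{the gap} is the open sector between them.

For a finite positive measure $\mu\ne0$ with compact support in $\R\setminus\{0\}$, let
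\[
u_\mu(z)=\int\log|1-z/t|\df\mu(t).
\]
This function is subharmonic in $\C$ and harmonic off the support of $\mu$. It satisfies $u_\mu(\bar z)=u_\mu(z)$ and
\begin{equation}\label{eq:mono}
\partial_yu_\mu(z)=\int\frac{y}{|z-t|^2}\df\mu(t)>0,\qquad z=x+iy,\quad y>0.
\end{equation}
If $\mu$ is the equilibrium measure of a band set $\Sigma$, then $u_\mu=G_\Sigma-G_\Sigma(0)$, and so $\Gamma(\Sigma)=-\max_Ku_\mu$.

\subsection{The exact rate}
The residual of \eqref{eq:iter} is $r_k(\bA)\bb$, where $r_k(z)=1-z\sum_{j<k}S_jp_j(z)$. We first check that $\Gamma(\Sigma)$ is the true decay exponent, whatever the weight.

\begin{lemma}\label{lem:exact}
For $z\notin\R$, $|r_k(z)|^{1/k}\to e^{G_\Sigma(z)-G_\Sigma(0)}$. Moreover, $\max_K|r_k|^{1/k}\to e^{-\Gamma(\Sigma)}$.
\end{lemma}

\begin{proof}
Since $w>0$ almost everywhere on $\Sigma$, we have $\limsup|p_k|^{1/k}\le e^{G_\Sigma}$ locally uniformly in $\C$, and $|p_k(z)|^{1/k}\to e^{G_\Sigma(z)}$ for $z\notin\R$ \cite[Chapters 3 and 4]{ST}. By orthogonality, $|S_k|$ is at most the uniform distance on $\Sigma$ from $1/t$ to the polynomials of degree less than $k$. The Bernstein--Walsh theorem \cite[Section 6.3]{Ran} therefore gives $\limsup|S_k|^{1/k}\le e^{-G_\Sigma(0)}$.

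Write the three-term recurrence as $zp_k=b_{k-1}p_{k-1}+a_kp_k+b_kp_{k+1}$. Its coefficients are bounded. The Christoffel--Darboux formula gives
\[
r_k(z)=\int_\Sigma\frac{t-z}{t}\sum_{j<k}p_j(z)p_j(t)w(t)\df t=b_{k-1}\bigl(S_kp_{k-1}(z)-S_{k-1}p_k(z)\bigr),
\]
and both upper bounds follow.

Let $\im z>0$ and $\psi_k=b_{k-1}p_k(z)/p_{k-1}(z)$. From $\psi_1=z-a_0$ and $\psi_{k+1}=z-a_k-b_{k-1}^2/\psi_k$, we see that $\im\psi_k\ge\im z$ and that $\psi_k$ is bounded. As the $S_j$ are real,
\[
|r_k(z)|=|p_{k-1}(z)|\,|b_{k-1}S_k-\psi_kS_{k-1}|\ge c\,|p_{k-1}(z)|\bigl(|b_{k-1}S_k|+|S_{k-1}|\bigr).
\]
Because $r_k(0)=1$, the last factor is at least $(|p_{k-1}(0)|+|b_{k-1}p_k(0)|)^{-1}$. This proves the first limit. The second follows since $K\setminus\R$ is dense in $K$ and $G_\Sigma$ is continuous.
\end{proof}

\subsection{Bands from point masses}
Any measure with finitely many atoms can be imitated by short bands.

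\begin{lemma}\label{lem:atoms}
Let $\nu$ be a positive measure consisting of at most $m$ atoms in $\R\setminus\{0\}$, and let $a,\eta>0$. If $u_\nu\le-\eta$ on the part of the rays where $a\le|z|\le a\kappa/\cos\alpha$, then $\Gamma_m\ge\eta/\nu(\R)$.
\end{lemma}

\begin{proof}
By scaling, assume that $a=1$ and $\nu(\R)=1$. Each point of $K$ with $\im z\ge0$ lies on or vertically below this part of the rays. Hence $u_\nu\le-\eta$ on $K$, by \eqref{eq:mono}.

Let $\nu$ have mass $\nu_j$ at $t_j$. For large $N$, let $\Sigma_N$ consist of the intervals with centers $t_j$ and half-lengths $e^{-N/\nu_j}$. Spread the mass $\nu_j$ over the $j$th interval by the arcsine law, and let $U_N(z)$ be the integral of $\log|z-t|$ against the resulting measure. Then $U_N=-N+O(1)$ on $\Sigma_N$. The functions $G_{\Sigma_N}-U_N-N$ are harmonic off $\Sigma_N$, including at infinity, so they are uniformly bounded. Any limit of them is a bounded harmonic function on $\C\setminus\{t_j\}$, hence constant. Therefore $G_{\Sigma_N}-G_{\Sigma_N}(0)\to u_\nu$ locally uniformly in $\C\setminus\{t_j\}$.

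Applying the maximum principle inside small circles about the $t_j$, on which $u_\nu<-\eta$, we obtain $\liminf\Gamma(\Sigma_N)\ge\eta$.
\end{proof}

\section{Constructing the bands}\label{sec:constr}

\subsection{Two bands}

\begin{proposition}\label{prop:two}
If $\alpha\le\pi/4$ and $\beta<\pi/4$, then $\Gamma_2>0$. If $\alpha<\pi/4$, then $\Gamma_2\ge c\kappa^{-2}$.
\end{proposition}

\begin{proof}
Let $\nu$ have mass $1$ at $-1$ and mass $2$ at $2$. Then
\[
u_\nu(z)=\log|(1+z)(1-z/2)^2|=\re\bigl(-\tfrac34z^2+\tfrac14z^3\bigr)+O(|z|^4).
\]
On the rays near the origin, this is at most $-c|z|^2$ if $\alpha<\pi/4$, and at most $-c|z|^3$ if $\beta<\alpha=\pi/4$. Apply Lemma~\ref{lem:atoms} with $a$ a small multiple of $1/\kappa$.
\end{proof}

\subsection{Geometrically spaced bands}
Let $E(z)=\log|1-z|+\re z$. For $1<\re s<2$ and $0<\phi<\pi$, we have the classical Mellin transform
\begin{equation}\label{eq:mellin}
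\int_0^\infty E(re^{i\phi}/t)\,t^{s-1}\df t=r^s\,\frac{\pi\cos(s(\pi-\phi))}{s\sin\pi s}.
\end{equation}
Let $\phi_0=\alpha+\gamma/2\ge\pi/2$ be the direction that bisects the gap. For $1<p<2$, let $\nu_p$ have density $c_\pm(p)|t|^{p-1}$ for $\pm t>0$, where
\[
c_+(p)=\frac p\pi\sin(p\phi_0),\qquad c_-(p)=\frac p\pi\sin(p(\pi-\phi_0)).
\]
By \eqref{eq:mellin} and the addition formulae, $\int E(re^{i\phi}/t)\df\nu_p(t)=r^p\cos(p(\phi-\phi_0))$. In particular,
\begin{equation}\label{eq:power}
\int E(z/t)\df\nu_p(t)=-|z|^p\sin\frac{(p-\rho)\gamma}{2}\qquad\text{on the rays}.
\end{equation}
The right side is nonpositive for $p\ge\rho$, and $\nu_p$ is a positive measure for $p\le\pi/\phi_0$. Since $\rho\phi_0=\rho\alpha+\pi/2$, these two inequalities are compatible exactly when $3\alpha+\beta\le\pi$.

\begin{proposition}\label{prop:trap}
Let $3\alpha+\beta<\pi$. There is a constant $C_0$ such that $\Gamma_m\ge c\kappa^{-\rho}e^{-C\Delta}$ for all $m\ge C_0L$, where $\Delta=L^2m^{-1}e^{-\tau m/L}$.
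\end{proposition}

\begin{proof}
Fix $q$ with $\rho<q<\pi/\phi_0\le2$. Then $c_\pm(p)\asymp1$ for $\rho\le p\le q$. Given a real number $N\ge\pi$, set $h_+=2\pi\alpha/N$ and $h_-=2\pi\beta/N$. Let $\tilde\nu_p$ have mass $h_\pm c_\pm(p)|t|^p$ at each point $t=\pm e^{jh_\pm}$, $j\in\mathbb Z$. This is the trapezoid rule for $\nu_p$ in the variable $\log|t|$.

For $s=p-i\xi$ with $|\xi|\ge1$, the right side of \eqref{eq:mellin} is $O(r^pe^{-\phi|\xi|}/|\xi|)$. Each of the rays makes an angle of at least $\alpha$ with the positive axis and at least $\beta$ with the negative axis. Poisson summation, whose frequencies $\xi$ are the multiples of $2\pi/h_\pm$, therefore gives
\[
\Bigl|\int E(z/t)\df(\tilde\nu_p-\nu_p)(t)\Bigr|\le C|z|^p\frac{e^{-N}}{N}\qquad\text{on the rays},\quad\rho\le p\le q.
\]
Choose $p=\rho+C_1e^{-N}/N$ with $C_1$ a large constant, and let $\tilde\nu=\tilde\nu_p+\tilde\nu_q$. If $N$ exceeds a constant, then $p\le q$, and \eqref{eq:power} shows that
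\[
\int E(z/t)\df\tilde\nu(t)\le-c|z|^q\qquad\text{on the rays}.
\]

It remains to truncate $\tilde\nu$. Since $1<\rho\le p\le q<2$, the integrals $\int_{|t|\le1}|t|^{-1}\df\tilde\nu$ and $\int_{|t|>1}t^{-2}\df\tilde\nu$ are $O(1)$. Let $M=\int_{|t|\le1}t^{-1}\df\tilde\nu$. For $0<a<1$, form $\nu$ by restricting $\tilde\nu$ to $a/3\le|t|\le1$ and adding the mass $|M|$ at $-1$ if $M\ge0$, or at $1$ if $M<0$. The added mass contributes $M\re z+O(|z|^2)$ to $u_\nu$. Hence, for $|z|\le1/2$,
\[
u_\nu(z)=\int E(z/t)\df\tilde\nu(t)+O(|z|^2)-\int_{|t|<a/3}\log|1-z/t|\df\tilde\nu(t).
\]
As $q<2$, the sum of the first two terms is negative on the rays for $|z|\le r_*$, where $r_*>0$ is a constant. For $|z|\ge a$, the last integral is at least $\tilde\nu((-a/3,a/3))\log2\ge ca^p$. Take $a=r_*\cos\alpha/\kappa$. Since $\nu(\R)\le C$, Lemma~\ref{lem:atoms} gives
\[
\Gamma_m\ge c\kappa^{-p}=c\kappa^{-\rho}\exp(-C_1Le^{-N}/N),
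\]
provided that $\nu$ has at most $m$ atoms.

We have $h_+^{-1}+h_-^{-1}=N/\tau$, so $\nu$ has at most $(N/\tau)\log(3/a)+2$ atoms. We may thus take $N=\tau(m-2)/\log(3/a)$. For $C_0L\le m\le L^2$, this is $\tau m/L+O(1)$, and the claim follows. For $m>L^2$, use the result for $\lfloor L^2\rfloor$ bands, where $\Delta\le1$.
\end{proof}

\subsection{The threshold case}
When $3\alpha+\beta=\pi$, the exponent $p$ cannot be raised above $\rho$. The truncation error must then be controlled by matching moments.

\begin{proposition}\label{prop:critup}
If $3\alpha+\beta=\pi$ and $\alpha>\pi/4$, then $\Gamma_m\ge c\kappa^{-\rho}$ for $m\ge CL^2$.
\end{proposition}

\begin{proof}
Here $\pi/4<\alpha<\pi/3$, $\rho=\pi/(2\alpha)<2$, and the rays have arguments $\alpha$ and $3\alpha$. Also, $c_+(\rho)=0<c_-(\rho)$. Let $q=3$ if $\alpha>5\pi/18$, and $q=4$ otherwise. In both cases $\cos(q\alpha)<0$ and $\cos(3q\alpha)<0$, so $\re z^q\le-c|z|^q$ on the rays.

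Define
\[
M_1=-\int_{-1}^0t^{-1}\df\nu_\rho,\qquad M_j=\int_{-\infty}^{-1}t^{-j}\df\nu_\rho,\quad j=2,3,4.
\]
Then $M_2>0$ and $M_2M_4>M_3^2$. Replace $M_q$ by $M_q-q\theta$, with $\theta>0$ small enough to preserve these inequalities. For large $M_0$, the Hankel matrix $(M_{i+j})_{i,j=0}^2$ is positive definite, so $M_0,\ldots,M_4$ are the moments of a positive measure with three real atoms. Discard any atom at $0$ and apply the map $x\mapsto1/x$. This produces a measure $\nu'$, independent of $\kappa$, with at most three atoms and $\int t^{-j}\df\nu'=M_j$ for $1\le j\le4$.

Let $\nu$ be the sum of $\nu'$ and the restriction of $\nu_\rho$ to $[-1,-a/3]$. Comparing Taylor series, we find that for small $|z|$,
\[
u_\nu(z)=\int E(z/t)\df\nu_\rho(t)+\theta\re z^q+O(|z|^5)-\int_{-a/3}^0\log|1-z/t|\df\nu_\rho(t).
\]
The first term vanishes on the rays by \eqref{eq:power}. Thus $u_\nu\le-ca^\rho$ on the rays for $a\le|z|\le r_*$, with $r_*$ a constant. Again take $a=r_*\cos\alpha/\kappa$.

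Divide $[-1,-a/3]$ into $O(L)$ pieces, each contained in an interval of the form $[-2y,-y]$. On each piece, replace $\nu_\rho$ by its $N$-point Gaussian quadrature rule. For $z$ on the rays, the function $t\mapsto\frac12\log((t-z)(t-\bar z)/t^2)$ is analytic in $|\arg(-t)|<\beta/2$, with derivative $O(1/|t|)$ uniformly in $z$. On $[-2y,-y]$, it is therefore within $Ce^{-cN}$ of a polynomial of degree less than $2N$. So the replacement changes $u_\nu$ by at most $Ce^{-cN}$ on the rays, and it preserves the total mass. Take $N$ to be a large multiple of $L$ and apply Lemma~\ref{lem:atoms}.
\end{proof}

\section{Obstructions}\label{sec:obstr}

In the lemmas of this section, $\mu$ is a probability measure with compact support in $\R\setminus\{0\}$ such that
\[
\Gamma:=-\max_Ku_\mu\ge0.
\]
We put $v=u_\mu+\Gamma$, so that $v\le0$ on $K$. The size of $v$ at radius $e^s$ will be measured by the smoothed counting function
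\[
n(s)=\int\frac{e^{2s}}{e^{2s}+t^2}\df\mu(t)\in(0,1).
\]
Directly from the definitions,
\begin{equation}\label{eq:n}
n(\sigma)\le n(s)\max(1,e^{2(\sigma-s)}),\qquad\mu([-e^s,e^s])\le2n(s),\qquad v(ie^s)\ge\Gamma+\tfrac12n(s).
\end{equation}

\subsection{Growth in the gap}
Let $\Omega=\{z\ne0:\beta/2\le\arg z\le\pi-\beta/2\}$. For $z\in\Omega$ and real $t$, we have $|z-t|^2\asymp|z|^2+t^2$. Hence
\begin{equation}\label{eq:hess}
|\nabla^2v(z)|\le C|z|^{-2}n(\log|z|),\qquad z\in\Omega.
\end{equation}

\begin{lemma}\label{lem:size}
Let $s_1=\log(4/\sin\beta)$. For $s_1\le s\le L-s_1$ and $z\in\Omega$,
\[
|v(z)|\le Cn(s)\max(1,|z|e^{-s})^2.
\]
In particular, $\Gamma\le Cn(s)$.
\end{lemma}

\begin{proof}
Let $z$ lie in the gap with $|z|=4e^s$. The horizontal segment through $z$ that joins the rays consists of points of modulus between $|z|\sin\beta$ and $|z|/\sin\beta$. Its endpoints lie in $K$, where $v\le0$, so \eqref{eq:hess} gives $v(z)\le C_1n(s)$. By symmetry and the maximum principle, $v\le C_1n(s)$ on the whole disk $|z|\le4e^s$.

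The function $C_1n(s)-v$ is nonnegative and harmonic in the upper half of this disk. By \eqref{eq:n}, it is at most $C_1n(s)$ on the imaginary axis. Harnack's inequality along arcs centered at the origin gives $|v|\le Cn(s)$ in $\Omega\cap\{|z|\le e^s\}$, and also $|\nabla v|\le Cn(s)e^{-s}$ on $\Omega\cap\{|z|=e^s\}$. For $|z|\ge e^s$, \eqref{eq:n} and \eqref{eq:hess} give $|\nabla^2v|\le Cn(s)e^{-2s}$, and we integrate twice in the radial direction. The last claim follows from \eqref{eq:n}.
\end{proof}

The map $\zeta=(ze^{-i\alpha})^\rho$ takes the gap onto the upper half-plane. The function $V(\zeta)=v(z)$ is harmonic there, continuous up to the boundary, and of logarithmic growth. It is thus the Poisson integral of its boundary values:
\begin{equation}\label{eq:poisson}
V(\zeta)=\frac{\im\zeta}{\pi}\int_\R\frac{V(\xi)}{|\xi-\zeta|^2}\df\xi.
\end{equation}
Define
\[
F(s)=\frac1\pi\int_{|\xi|>e^{\rho s}}\frac{V(\xi)}{\xi^2}\df\xi,\qquad D(s)=|v(e^{s+i\alpha})|+|v(e^{s+i(\pi-\beta)})|.
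\]
Since $v\le0$ on $K$,
\begin{equation}\label{eq:Fprime}
F'(s)=\frac\rho\pi e^{-\rho s}D(s)\ge0,\qquad0\le s\le L.
\end{equation}

\begin{lemma}\label{lem:amp}
There is a constant $s_0\ge s_1$ such that $F(s)\asymp e^{-\rho s}n(s)$ for $s_0\le s\le L-s_0$.
\end{lemma}

\begin{proof}
Let $R=e^{\rho s}$ and $T\ge1$, and let $\zeta$ be the image of $ie^{s-T}$. Then $\im\zeta\asymp|\zeta|=Re^{-\rho T}\le R/2$. The constants below do not depend on $T$. By Lemma~\ref{lem:size}, $|V(\xi)|\le Cn(s)\max(1,|\xi|/R)^{2/\rho}$, where $2/\rho<2$. For $|\xi|>R$, we have $|\xi-\zeta|^{-2}=\xi^{-2}+O(|\zeta||\xi|^{-3})$. So \eqref{eq:poisson} gives
\[
F(s)=\frac{V(\zeta)}{\im\zeta}-\frac1\pi\int_{-R}^R\frac{V(\xi)}{|\xi-\zeta|^2}\df\xi+O\Bigl(\frac{n(s)}{R}e^{-\rho T}\Bigr).
\]
For $T=1$, all three terms are $O(n(s)/R)$, which proves the upper bound.

For the lower bound, the first term is at least $n(s-T)/(2|\zeta|)$ by \eqref{eq:n}. We have $V\le0$ for $1\le|\xi|\le R$. If $s-T\ge s_1$, then $|V|\le Cn(s-T)$ for $|\xi|<1$. The integral is therefore at most $Cn(s-T)/|\zeta|^2$. Once $s-T$ exceeds a constant, the first two terms together are at least $n(s-T)/(4|\zeta|)$. Using $n(s-T)\ge e^{-2T}n(s)$, we get
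\[
F(s)\ge\frac{n(s)}{R}\Bigl(\tfrac14e^{(\rho-2)T}-Ce^{-\rho T}\Bigr).
\]
Since $\rho>1$, we can fix $T$ so that the bracket is positive, and then choose $s_0$.
\end{proof}

Enlarge $s_0$, if necessary, so that $s_0\ge2$ and $e^{s_0}\cos\alpha\ge1$. Write $s_*=L-s_0$ and $I=[s_0,s_*]$. Since $F$ is nondecreasing on $I$,
\begin{equation}\label{eq:growth}
n(\sigma)\le Ce^{-\rho(s-\sigma)}n(s),\qquad s_0\le\sigma\le s\le s_*.
\end{equation}
We measure the slack in the constraint $v\le0$ by
\[
\varepsilon(s)=\begin{cases}D(s)/n(s),&s\in I,\\1,&s\notin I.\end{cases}
\]
By Lemma~\ref{lem:size}, $\varepsilon\le C$. By \eqref{eq:Fprime} and Lemma~\ref{lem:amp}, $(\log F)'\ge c\varepsilon$ on $I$. Moreover, $F(s_0)\ge c\Gamma$ and $F(s_*)\le C\kappa^{-\rho}$. Hence slack at any scale reduces the decay exponent:
\begin{equation}\label{eq:loss}
\Gamma\le C\kappa^{-\rho}\exp\Bigl(-c\int_I\varepsilon(s)\df s\Bigr).
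\end{equation}

\subsection{Wide sectors}
By \eqref{eq:growth}, the gap forces $n$ to grow at least like $e^{\rho s}$. The wider sector imposes a bound in the other direction.

\begin{lemma}\label{lem:depth}
We have $v(e^{s_*})\le-cn(s_*)$ and $n(s_*)\le C\kappa^{\pi/(2\alpha)}n(s_0)$.
\end{lemma}

\begin{proof}
Let $R=e^{s_*}$, $p=\pi/(2\alpha)$ and $0\le\phi\le\alpha$. The vertical segment from $Re^{i\phi}$ up to the ray $\arg z=\alpha$ ends in $K$. On this segment, $\partial_yv\ge c\,y\,n(s_*)/R^2$ by \eqref{eq:mono}. Integration gives
\[
-v(Re^{i\phi})\ge cn(s_*)(\cos^2\phi\tan^2\alpha-\sin^2\phi)\ge cn(s_*)\cos(p\phi).
\]
The case $\phi=0$ is the first claim. The maximum principle in the region $1<r<R$, $|\phi|<\alpha$ now gives
\[
v(re^{i\phi})\le-cn(s_*)R^{-p}(r^p-r^{-p})\cos(p\phi).
\]
At the point $e^{s_0+i\alpha/2}\in\Omega$, the left side is at least $-Cn(s_0)$ by Lemma~\ref{lem:size}.
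\end{proof}

\begin{proposition}\label{prop:wide}
If $3\alpha+\beta>\pi$, there is a finite set $Z\subset K\cap\{\im z>0\}$ such that $\max_Zu_\mu>0$ for every probability measure $\mu$ with compact support in $\R\setminus\{0\}$.
\end{proposition}

\begin{proof}
If $\max_Ku_\mu\le0$, then \eqref{eq:growth} and Lemma~\ref{lem:depth} give $\kappa^\rho\le C\kappa^{\pi/(2\alpha)}$. This is false for large $\kappa$, because $\gamma<2\alpha$. Thus $\max_Ku_\mu>0$ for every $\mu$.

To pass to a finite set, fix angles $\alpha'<\alpha$ and $0<\beta'<\min(\beta,\alpha')$ with $3\alpha'+\beta'>\pi$. The dilated set $K'=2K(\alpha',\beta',\kappa/4)$ lies in the interior of $K$. By the first paragraph and scaling, $\max_{K'}u_\mu>0$ for every $\mu$. Let $K^+$ be the part of the interior of $K$ in the open upper half-plane. Let $Y\subset K^+$ be a small upward translate of $K'\cap\{\im z\ge0\}$. By \eqref{eq:mono}, $\max_Yu_\mu>0$ for every $\mu$.

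Let $z_1,z_2,\ldots$ be dense in $K^+$. Suppose that for each $j$, some $u_{\mu_j}$ is nonpositive at $z_1,\ldots,z_j$. Put $h_j=u_{\mu_j}/\max_Y|u_{\mu_j}|$. At an interior point of $Y$, the values and gradients of the $h_j$ are bounded. The functions $\partial_yh_j$ are positive and harmonic in the upper half-plane, so they are locally uniformly bounded there by Harnack's inequality. The same is then true of their harmonic conjugates $\partial_xh_j$, and of the $h_j$.

A subsequence converges locally uniformly to a harmonic function $h$ with $h\le0$ on $K^+$, $\max_Yh\ge0$ and $\max_Y|h|=1$. The first two properties force $h\equiv0$, which contradicts the third.
\end{proof}

\subsection{Few bands}
For the rest of this section, $\mu$ is the equilibrium measure of a band set $\Sigma$ with at most $m$ bands and $\Gamma=\Gamma(\Sigma)\ge0$. We also assume that $3\alpha+\beta\le\pi$ and $\beta<\pi/4$, so that $1<\rho<2$. Let $\Lambda=\{\log|t|:t\in\Sigma\}$, a union of at most $m$ intervals. We first show that the bands must be short.

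\begin{lemma}\label{lem:thin}
For $s\in I$, the set $\Lambda\cap[s-1,s+1]$ has length at most $Ce^{-\rho(L-s)}$. In particular, $\Lambda\cap I$ has length $O(1)$.
\end{lemma}

\begin{proof}
The function $v$ differs from $G_\Sigma$ by a constant, so it attains its minimum at every point of $\Sigma$. By Lemma~\ref{lem:depth}, $v\le-cn(s_*)$ on $\Sigma$. Let $r=e^s$ and $X=\{x\in\Sigma:r/e\le|x|\le er\}$. For $x\in X$, we have $x+3ir\in\Omega$, and Lemma~\ref{lem:size} gives
\[
cn(s_*)\le-v(x)\le Cn(s)+v(x+3ir)-v(x)=Cn(s)+\frac12\int\log\Bigl(1+\frac{9r^2}{(x-t)^2}\Bigr)\df\mu(t).
\]
The integral of this logarithm over $|x|\le3r$ is at most $Cr^3/(r^2+t^2)$. Integrating over $X$, we find that $|X|\le Cr\,n(s)/n(s_*)$. Now use \eqref{eq:growth}.
\end{proof}

\begin{proposition}\label{prop:few}
We have $\Gamma\le C^m\kappa^{-2}$. If $\alpha>\pi/4$, then $m\ge cL$.
\end{proposition}

\begin{proof}
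By Lemma~\ref{lem:thin}, $I\setminus\Lambda$ consists of at most $m+1$ intervals of total length at least $L-C$. Let one of them have endpoints $s<s'$, and put $Q=\int_{|t|\ge e^{s'}}t^{-2}\df\mu$. If $T_0$ is a large constant and $s'-s\ge T_0$, then \eqref{eq:growth} and \eqref{eq:n} give
\[
3n(s)\le n(s+T_0)\le2n(s)+e^{2(s+T_0)}Q.
\]
Hence
\begin{equation}\label{eq:Q}
0<n(s)\le Ce^{2s}Q.
\end{equation}
Since $n(s')\ge e^{2s'}Q/2$, it follows that $n(s')\ge ce^{2(s'-s)}n(s)$. This last inequality is trivial when $s'-s<T_0$. Multiplying over all the intervals, and using that $n$ increases, we get $1\ge n(s_*)\ge c^{m+1}e^{2(L-C)}n(s_0)$. The first claim follows because $\Gamma\le Cn(s_0)$.

For the second claim, it suffices to show that $s'-s\le C$. We may assume that $s'-s$ is large, so that \eqref{eq:Q} holds. Let $\varphi(r)=v(re^{i\alpha})$, $a=e^{s+T}$ and $b=e^{s'-T}$, with $T\ge1$. For $a\le r\le b$, the mass in $|t|\le e^s$ contributes $O(n(s)/r^2)=O(Qe^{-2T})$ to $\varphi''(r)$. Therefore
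\[
\varphi''(r)=-\re\int\frac{e^{2i\alpha}}{(re^{i\alpha}-t)^2}\df\mu(t)=Q\bigl(-\cos2\alpha+O(e^{-T})\bigr).
\]
As $\cos2\alpha<0$, we can fix $T$ so that $\varphi''\ge cQ$ on $[a,b]$. Since $\varphi(a),\varphi(b)\le0$, the second divided difference satisfies
\[
cQ\le\varphi[a,2a,b]\le\frac{|\varphi(2a)|}{a(b-2a)}\le\frac{CQa}{b-2a},
\]
by Lemma~\ref{lem:size} and \eqref{eq:Q}. Thus $b\le Ca$, as required.
\end{proof}

\subsection{A quadrature bound}
Where the slack is small, $\mu$ must integrate analytic functions almost as a multiple of $\nu_\rho$ does. A measure carried by a few short bands cannot do so. Let $m_+$ and $m_-$ be the numbers of positive and negative bands, and let $\lambda=2\rho-2\in(0,\rho)$.

\begin{lemma}\label{lem:quad}
Let $J\subset I$ be an interval of length $|J|\ge1$, and let $0<\delta\le\gamma/2$. Then
\[
\delta\cos(\rho\alpha)\,|J|\exp\Bigl(-\frac{2\pi(\alpha+\delta)m_+}{|J|}\Bigr)\le C\int_\R\varepsilon(\sigma)e^{-\lambda\dist(\sigma,J)}\df\sigma.
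\]
The same holds with $\beta$ and $m_-$ in place of $\alpha$ and $m_+$.
\end{lemma}

\begin{proof}
Let $\theta=\alpha+\delta$, and pick a point $e^{\sigma_j}$ in each positive band. For $s\in J$, define
\[
B(\omega)=\prod_{j=1}^{m_+}\tanh\frac{\pi(\omega-\sigma_j)}{4\theta},\qquad f_s(z)=B(\log z)^2e^{-(\log z-s)^2},\qquad\eta(s)=\int_\R\varepsilon(\sigma)e^{-\lambda|\sigma-s|}\df\sigma.
\]
We have $|B|\le1$ for $|\im\omega|\le\theta$. So $f_s$ is analytic for $|\arg z|\le\theta$, where $|f_s(z)|\le Ce^{-(\log|z|-s)^2}$, and it is nonnegative on the positive axis. We estimate $\int_0^\infty f_s\df\mu$ in two ways.

\emph{Step 1: using the bands.} Let $d(\sigma)=\dist(\sigma,\R\setminus I)$. Suppose that $\sigma\in I$ and that $e^\sigma$ lies in the $j$th positive band. By Lemma~\ref{lem:thin}, $\min(1,|\sigma-\sigma_j|)\le Ce^{-\rho(L-\sigma)}$. It follows that $|B(\sigma)|\le Ce^{-\rho d(\sigma)}$ whenever $e^\sigma\in\Sigma$.

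By \eqref{eq:n}, the set of $t>0$ with $\ell\le|\log t-s|<\ell+1$ has $\mu$-measure at most $2e^{2\ell+2}n(s)$. On this set, $d(\log t)\ge d(s)-\ell-1$. Summing over $\ell\ge0$ against the Gaussian factor gives
\begin{equation}\label{eq:step1}
\int_0^\infty f_s\df\mu\le Cn(s)e^{-2\rho d(s)}\le Cn(s)\eta(s),
\end{equation}
where the last step uses $\varepsilon=1$ off $I$.

\emph{Step 2: using the gap.} By \eqref{eq:poisson}, $V=\im H$ for an analytic function $H$ with
\[
H'(\zeta)=\frac1\pi\int_\R\frac{V(\xi)}{(\xi-\zeta)^2}\df\xi.
\]
The function $\Phi(z)=\int(z-t)^{-1}\df\mu(t)=\partial_xv-i\partial_yv$ satisfies $\Phi(z)\df z=-iH'(\zeta)\df\zeta$ in the gap. Apply Cauchy's formula on the sector $|\arg z|<\theta$, and use the symmetry under conjugation:
\[
\int_0^\infty f_s\df\mu=-\frac1\pi\im\int_{\arg z=\theta}f_s\Phi\df z=\frac1\pi\re\int_{\arg\zeta=\rho\delta}f_s(z)H'(\zeta)\df\zeta.
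\]
Both half-lines are oriented outward. Suppose that $H'(\zeta)$ is replaced by the constant $F(s)$. Since $\mathrm d\zeta=\rho e^{-i\rho\alpha}z^{\rho-1}\df z$, rotating the path to the positive $z$-axis turns the last expression into
\begin{equation}\label{eq:mainterm}
\frac\rho\pi\cos(\rho\alpha)F(s)\int_0^\infty f_s(t)t^{\rho-1}\df t.
\end{equation}

To bound the error in this replacement, let $R=e^{\rho s}$ and write
\[
H'(\zeta)-F(s)=\frac1\pi\int_\R V(\xi)W(\xi,\zeta)\df\xi,\qquad W(\xi,\zeta)=\frac1{(\xi-\zeta)^2}-\frac{\mathbf 1_{|\xi|>R}}{\xi^2}.
\]
We claim that
\begin{equation}\label{eq:kernel}
\int_{\arg\zeta=\rho\delta}|f_s(z)W(\xi,\zeta)|\,|\mathrm d\zeta|\le\frac{C}{\delta R}\min(1,R/|\xi|)^3.
\end{equation}
By scaling, take $R=1$, so that $|f_s|\le C\min(|\zeta|,|\zeta|^{-1})^3$. The integral of $|\xi-\zeta|^{-2}$ along the half-line is at most $\pi/(|\xi|\sin\rho\delta)\le C/(\delta|\xi|)$. This handles the range $|\xi|/2\le|\zeta|\le2|\xi|$. Outside that range, $|W|\le4|\zeta|^{-2}$ if $|\xi|\le1$, and $|W|\le C|\zeta||\xi|^{-3}$ if $|\xi|>1$. Integrating these bounds against $|f_s|$ proves \eqref{eq:kernel}.

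Substituting $\xi=\pm e^{\rho\sigma}$, we see that the error is at most
\begin{equation}\label{eq:step2}
\frac C\delta\int_\R D(\sigma)\min\bigl(e^{\rho(\sigma-s)},e^{-2\rho(\sigma-s)}\bigr)\df\sigma\le\frac C\delta n(s)\eta(s).
\end{equation}
Here we used $D(\sigma)\le C\varepsilon(\sigma)n(s)\max(1,e^{2(\sigma-s)})$. This holds on $I$ by \eqref{eq:n}, and off $I$ by Lemma~\ref{lem:size}.

\emph{Step 3: comparison.} Combining \eqref{eq:step1}, \eqref{eq:mainterm}, \eqref{eq:step2} and Lemma~\ref{lem:amp} gives
\[
\delta\cos(\rho\alpha)\int_\R B(\sigma)^2e^{\rho(\sigma-s)-(\sigma-s)^2}\df\sigma\le C\eta(s).
\]
Integrate over $s\in J$. The right side is then bounded by the right side of the lemma, and the left side is at least $c\,\delta\cos(\rho\alpha)\int_JB^2$. Since $\int_0^\infty\log\coth x\df x=\pi^2/8$, Jensen's inequality gives
\[
\frac1{|J|}\int_JB^2\df\sigma\ge\exp\Bigl(\frac2{|J|}\int_\R\log|B|\df\sigma\Bigr)=\exp\Bigl(-\frac{2\pi\theta m_+}{|J|}\Bigr).
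\]
This proves the first inequality.

The reflection $z\mapsto-\bar z$ exchanges $(\alpha,m_+)$ with $(\beta,m_-)$ and leaves $n$, $F$, $D$ and $\Lambda$ unchanged. The same argument therefore proves the second.
\end{proof}

\subsection{The threshold case}
On the threshold, the growth rates in \eqref{eq:growth} and Lemma~\ref{lem:depth} coincide. This leaves almost no room for slack at the middle scales.

\begin{proposition}\label{prop:critlow}
If $3\alpha+\beta=\pi$ and $\alpha>\pi/4$, then $m\ge cL^2$.
\end{proposition}

\begin{proof}
Now $\rho\alpha=\pi/2$. By Lemmas~\ref{lem:amp} and~\ref{lem:depth}, $F(s_*)\le CF(s_0)$. Writing $F_0=F(s_0)$, we conclude that $n(\sigma)\asymp F_0e^{\rho\sigma}$ on $I$.

In the strip $0<\im\omega<\pi$, let $P(\omega)=\Gamma+\int\log(1-e^\omega/t)\df\mu(t)$, with the principal logarithm. This function is analytic, grows at most linearly, and extends continuously to $\R$. It satisfies $\re P(\omega)=v(e^\omega)$, and $\im P(\sigma)=-\pi\mu((0,e^\sigma))$ for real $\sigma$. Define
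\[
\chi(\omega)=\exp\Bigl(-\frac{(\omega-L/2)^2}{4L}-e^{-\omega/2}-e^{(\omega-L)/2}\Bigr),\qquad f(\omega)=e^{-\rho\omega}\chi(\omega).
\]
Since $2\alpha<2\pi/3$, the function $f$ decays doubly exponentially in the strip $|\im\omega|\le2\alpha$. Shifting contours gives the following identities, with all integrals over $\sigma\in\R$:
\begin{align*}
\int P(\sigma+i\alpha)f(\sigma-2i\alpha)&=\int P(\sigma+3i\alpha)f(\sigma),\\
\int P(\sigma+i\alpha)\bigl[f(\sigma+2i\alpha)-f(\sigma)\bigr]&=\int P(\sigma)\bigl[f(\sigma+i\alpha)-f(\sigma-i\alpha)\bigr].
\end{align*}
Let $\chi_j(\sigma)=\re\chi(\sigma+ij\alpha)$. Because $\rho\alpha=\pi/2$,
\[
f(\sigma+2i\alpha)+f(\sigma-2i\alpha)=-2e^{-\rho\sigma}\chi_2(\sigma),\qquad f(\sigma+i\alpha)-f(\sigma-i\alpha)=-2ie^{-\rho\sigma}\chi_1(\sigma).
\]
Adding the two identities and taking real parts, we obtain
\begin{equation}\label{eq:identity}
\int_\R e^{-\rho\sigma}\Bigl[-(\chi_0+2\chi_2)\,v(e^{\sigma+i\alpha})-\chi_0\,v(e^{\sigma+3i\alpha})+2\pi\chi_1\,\mu((0,e^\sigma))\Bigr]\df\sigma=0.
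\end{equation}

For $\sigma\in I$ and $j\in\{0,1,2\}$, we have $|\arg\chi(\sigma+ij\alpha)|\le\pi/6+2/e<\pi/2$, since $s_0\ge2$. Thus every term in \eqref{eq:identity} is nonnegative on $I$, and the integrand there is at least $cF_0\chi_0\varepsilon$. On $[L/4,3L/4]$, moreover, $\chi_0\ge ce^{-L/64}$.

If $\sigma$ is at distance $d>0$ from $I$, apply Lemma~\ref{lem:size} and \eqref{eq:n} at the nearest endpoint of $I$. This gives the first of the bounds
\[
D(\sigma)+\mu((0,e^\sigma))\le CF_0e^{\rho\sigma+2d},\qquad|\chi_j(\sigma)|\le Ce^{-L/16}\exp(-ce^{d/2}),
\]
and the second is read off from the definition of $\chi$. So $\R\setminus I$ contributes $O(F_0e^{-L/16})$ to \eqref{eq:identity}. It follows that
\[
\int_{L/4}^{3L/4}\varepsilon(\sigma)\df\sigma\le Ce^{-3L/64}.
\]

Apply Lemma~\ref{lem:quad} to the negative bands, with $J=[L/3,2L/3]$ and $\delta=\gamma/2$. Since $\varepsilon\le C$, its right side is at most $Ce^{-cL}$. Since $\beta<\alpha$, we have $\cos(\rho\beta)>0$. Hence $e^{-Cm_-/L}\le Ce^{-cL}$, and $m_-\ge cL^2$.
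\end{proof}

\section{The number of bands}\label{sec:main}

\subsection{Convergence}

\begin{theorem}\label{thm:phase}
Fix $0<\beta\le\alpha<\pi/2$, and let $K$ be given by \eqref{eq:K} with $\kappa\ge\kappa_0(\alpha,\beta)$.
\begin{enumerate}
\item[(a)] If $\alpha\le\pi/4$ and $\beta<\pi/4$, then $m_0=2$.
\item[(b)] If $\alpha>\pi/4$ and $3\alpha+\beta<\pi$, then $m_0\asymp\log\kappa$.
\item[(c)] If $\alpha>\pi/4$ and $3\alpha+\beta=\pi$, then $m_0\asymp\log^2\kappa$.
\item[(d)] If $3\alpha+\beta>\pi$ or $\alpha=\beta=\pi/4$, then $m_0=\infty$. Moreover, there are a real normal matrix $\bA$ with spectrum in $K$ and a real vector $\bb$ such that the residuals of \eqref{eq:iter} grow exponentially for every band set and every weight.
\end{enumerate}
\end{theorem}

\begin{proof}
A single band lies on one side of the origin, so the potential $u_\mu$ of its equilibrium measure is positive at $1$ or at $-1$. Together with Proposition~\ref{prop:two}, this proves (a). Part (b) follows from Propositions~\ref{prop:trap} and~\ref{prop:few}, and part (c) from Propositions~\ref{prop:critup} and~\ref{prop:critlow}.

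For (d), take $Z$ from Proposition~\ref{prop:wide} if $3\alpha+\beta>\pi$. If $\alpha=\beta=\pi/4$, the set $Z=\{1+i,-1+i\}$ has the same property, because
\[
u_\mu(1+i)+u_\mu(-1+i)=\tfrac12\int\log(1+4t^{-4})\df\mu(t)>0.
\]
Let $\bA$ be block diagonal, with a block $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$ for each $x+iy\in Z$, and let $\bb$ be the vector of all ones. Then $\|r_k(\bA)\bb\|_2\ge\max_Z|r_k|$, which grows exponentially by Lemma~\ref{lem:exact}.
\end{proof}

\begin{remark}
The measure $\mu$ in Proposition~\ref{prop:wide} may also be the zero distribution of a polynomial. So in case (d), every nonconstant polynomial with real zeros and value $1$ at the origin exceeds $1$ in modulus somewhere on $Z$. The same system therefore defeats Richardson iteration with any sequence of real parameters.
\end{remark}

\subsection{The rate of convergence}

\begin{theorem}\label{thm:rate}
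Fix $0<\beta\le\alpha$ with $3\alpha+\beta<\pi$, and let $K$ be given by \eqref{eq:K} with $\kappa\ge\kappa_0(\alpha,\beta)$. There are constants $c,C,C_0>0$, depending only on $\alpha$ and $\beta$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $m\ge1$, $\Gamma_m\le C^m\kappa^{-2}$. If $\alpha<\pi/4$, then also $\Gamma_2\ge c\kappa^{-2}$.
\item[(b)] For every $m\ge C_0L$,
\[
c\,\kappa^{-\rho}e^{-C\Delta}\le\Gamma_m\le C\kappa^{-\rho}e^{-c\Delta},\qquad\Delta=\frac{L^2}{m}e^{-\tau m/L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is contained in Propositions~\ref{prop:two} and~\ref{prop:few}. The lower bound in (b) is Proposition~\ref{prop:trap}.

For the upper bound, let $\Sigma$ have at most $m$ bands and $\Gamma(\Sigma)\ge0$. By \eqref{eq:loss}, it is enough to show that $\Delta\le C(1+\int_I\varepsilon)$. This is clear if $m>L^2$, so let $m\le L^2$. We may assume that $C_0\ge2/\gamma$, and we use Lemma~\ref{lem:quad} with $J=I$ and $\delta=L/m$. Its right side is at most $C(1+\int_I\varepsilon)$, and both $\cos(\rho\alpha)$ and $\cos(\rho\beta)$ are positive.

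Since $m_++m_-\le m$, one of $2\pi\alpha m_+$ and $2\pi\beta m_-$ is at most $\tau m$. For that side, the exponent in the lemma has modulus at most
\[
\frac{\tau m+2\pi L}{L-2s_0}\le\frac{\tau m}{L}+C.
\]
The left side of the lemma is thus at least $c\Delta$.
\end{proof}

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:rate}, there is $\vartheta_0=\vartheta_0(\alpha,\beta)>0$ with the following property. For each fixed $0<\vartheta\le\vartheta_0$, the least $m$ such that $\Gamma_m\ge\vartheta\,G_K(0)$ is
\[
\frac{\alpha+\beta}{2\pi\alpha\beta}\,\log\kappa\,\bigl(\log\log\kappa-\log\log\log\kappa+O(1)\bigr),\qquad\kappa\to\infty,
\]
where the $O(1)$ term may also depend on $\vartheta$.
\end{corollary}

\begin{proof}
Fix $x\in\R$ and let $m=\lceil\tau^{-1}L(\log L-\log\log L-x)\rceil$. Then $\Delta\to\tau e^x$ as $\kappa\to\infty$. By Lemma~\ref{lem:green}, $G_K(0)\asymp\kappa^{-\rho}$. For $x=0$, Theorem~\ref{thm:rate}(b) gives $\Gamma_m\ge\vartheta_0G_K(0)$. For $x$ large in terms of $\vartheta$, it gives $\Gamma_m<\vartheta\,G_K(0)$. Finally, $\Gamma_m$ is nondecreasing in $m$.
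\end{proof}

\subsection{Examples}
Take $\alpha=\beta=\pi/6$, so that $\rho=3/2$ and $\tau=\pi^2/6$. With any fixed number $m\ge2$ of optimally placed bands, each digit of accuracy asymptotically costs on the order of $\kappa^2$ iterations. The optimal order is $\kappa^{3/2}$, and the Akhiezer iteration reaches it with $(6/\pi^2+o(1))\log\kappa\log\log\kappa$ bands and no fewer.

Next, fix $\alpha=50^\circ$ and widen the left sector. Convergence takes on the order of $\log\kappa$ bands for $\beta<30^\circ$, and on the order of $\log^2\kappa$ bands for $\beta=30^\circ$. For $30^\circ<\beta\le50^\circ$ and large $\kappa$, it is impossible. The optimal exponent $\rho$ varies smoothly through this transition.

\section{Discussion and open questions}\label{sec:disc}

For a real spectrum, the bands are chosen to cover the eigenvalues. On two sectors this rule fails. By Lemma~\ref{lem:thin}, a convergent band set covers only a part of $K\cap\R$ of bounded logarithmic length, although $K\cap\R$ has logarithmic length $2\log\kappa$. An adaptive scheme for such spectra would need to insert new short bands as $\kappa$ grows, since by Theorem~\ref{thm:rate}(a) moving a fixed number of endpoints cannot reach the optimal order.

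The bands supplied by Lemma~\ref{lem:atoms} are very short. We have not estimated the number of steps before the asymptotic rate appears, nor the conditioning of the recurrence coefficients, and both would matter in an implementation. Our constants are also not uniform in the angles. In particular, the passage to a real spectrum as $\alpha,\beta\to0$ is not described. Finally, the leading constants in Theorem~\ref{thm:phase}(b) and (c) remain to be found, as do the exactly optimal bands for the unions of ellipses considered in \cite{BT}.

\appendix
\section{The optimal polynomial rate}\label{ap:green}

\begin{lemma}\label{lem:green}
For all $0<\beta\le\alpha<\pi/2$ and large $\kappa$, we have $G_K(0)\asymp\kappa^{-\rho}$.
\end{lemma}

\begin{proof}
Let $M(r)=\max_{|z|\le r}G_K$. Since $K\supset[\kappa/2,\kappa]$, we have $M(\kappa)\le C$. In the unit half-disk, the harmonic measure of the semicircle at a point $\zeta$ is at most $4|\zeta|/\pi$. The function $G_K$ vanishes on the rays for $1\le|z|\le\kappa$. Passing to the variable $\zeta=(ze^{-i\alpha})^\rho$, we therefore get
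\[
M(r)\le\frac4\pi\bigl(M(1)r^{-\rho}+C(r/\kappa)^\rho\bigr),\qquad1<r<\kappa.
\]
With $r=3$, this gives $M(1)\le M(3)\le\frac12M(1)+C\kappa^{-\rho}$. Hence $G_K(0)\le C\kappa^{-\rho}$.

Conversely, $G_K(z)\ge\log(|z|/\kappa)=\log2$ on $|z|=2\kappa$. The minimum principle in the gap gives
\[
G_K(re^{i\phi})\ge\Bigl(\frac r{2\kappa}\Bigr)^\rho\sin(\rho(\phi-\alpha))\log2,\qquad r\le2\kappa.
\]
So $G_K(i/2)\ge c\kappa^{-\rho}$, and Harnack's inequality in the unit disk gives $G_K(0)\ge\frac13G_K(i/2)$.
\end{proof}

\end{document}
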